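# A short proof of convergence of Chebyshev greedy algorithms with restricted depth search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Temlyakov's convergence theorems for the Restricted Weak Chebyshev Greedy Algorithm and its approximate version in real uniformly smooth Banach spaces. His assumptions on the smoothness, the weakness sequence, the errors and the search depth are unchanged. The proof uses the modulus of smoothness once and needs no orthogonality lemma, exact or approximate. For smoothness of power type and a constant weakness parameter, the same inequality gives his rate of convergence on the classes $\mathcal A_1^b(K,\mathcal D)$, with explicit constants.

## 1. Introduction

Throughout, $X$ is a real Banach space and $\mathcal D=\{\pm\psi_j\}_{j=1}^\infty$ is a dictionary in $X$: the $\psi_j$ lie in the unit ball and have dense linear span. Write $\mathcal D(n):=\{\pm\psi_j\}_{j=1}^n$, and let $A_1(\mathcal D(n))$ be the convex hull of this finite set.

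Fix natural numbers $N_m$ and numbers $t_m,\delta_{m-1},\eta_m\in[0,1]$, $m\ge1$. The Restricted Approximate Weak Chebyshev Greedy Algorithm acts on $f\in X$ in the following way.

**RAWCGA.** Start with $f_0:=f$ and $G_0:=0$. Step $m\ge1$ has three parts.

1). Take a functional $F_{m-1}$ and an element $\varphi_m\in\mathcal D(N_m)$ such that
$$\|F_{m-1}\|\le1,\qquad F_{m-1}(f_{m-1})\ge(1-\delta_{m-1})\|f_{m-1}\|,$$
$$F_{m-1}(\varphi_m)\ge t_m\sup_{g\in\mathcal D(N_m)}F_{m-1}(g).$$

2). With $\Phi_m:=\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$ and $E_m:=\operatorname{dist}(f,\Phi_m)$, take $G_m\in\Phi_m$ such that
$$\|f-G_m\|\le(1+\eta_m)E_m .$$

3). Put $f_m:=f-G_m$.

When all $\delta_m$ and $\eta_m$ vanish, this is the Restricted Weak Chebyshev Greedy Algorithm (**RWCGA**). Searching over all of $\mathcal D$ gives the unrestricted versions, the **AWCGA** and the **WCGA**. An algorithm *converges* for $f$ if $\|f_m\|\to0$ for all admissible choices.

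We set $E_0:=\|f\|$ and $\eta_0:=0$. The sequence $E_m$ is nonincreasing and $E_m\le\|f_m\|\le2E_m$. Thus convergence is equivalent to $E_m\to0$.

The restricted algorithms are due to Temlyakov [3], [4]. His main convergence result is [4, Theorem 3.3], which is Theorem 3.1 below. We prove it together with the other three theorems on restricted algorithms in [4].

The slides [4] contain statements only, and the full text of [3] was not available to us. We therefore compare our argument with the established one for the unrestricted algorithms, which originates in [1], [2] and is presented in [6]–[8]. It has three stages (see [7, Lemmas 1–3]):

- One shows that $F_{m-1}$ vanishes, or nearly vanishes, on $\Phi_{m-1}$. In the approximate case this takes a smoothness estimate and an optimization of its own.
- One deduces a lower bound for $F_{m-1}(\varphi_m)$. In the approximate case its use also requires control of $\|G_{m-1}\|$.
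- One applies smoothness again, in the direction $\varphi_m$.

In the unified treatment [8], the needed conclusion of the first stage becomes an axiom, which must then be verified for the Chebyshev algorithms.

We dispense with the first two stages. We apply smoothness in the direction $y=\varphi_m-t_mh$, where $h\in A_1(\mathcal D(N_m))$ and a multiple of $h$ is close to $f$. The greedy step gives $F_{m-1}(y)\ge0$, which bounds $\|f_{m-1}+\lambda y\|$ from below. The definition of $E_m$ bounds $\|f_{m-1}-\lambda y\|$ from below. Adding these two bounds gives the only lemma we need.

Directions of this kind come from the analysis of *relaxed* greedy algorithms: see Jones [9], Donahue, Gurvits, Darken and Sontag [10], Barron, Cohen, Dahmen and DeVore [11], and, closest to our lemma, Temlyakov [5]. The comparison element with parameters $(\varepsilon,A)$ and the two-point use of the modulus of smoothness are as in [1]. Our contribution is the observation that this direction makes the orthogonality lemma unnecessary for the Chebyshev algorithms and accommodates both kinds of error at no extra cost.

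## 2. Convergence of the RWCGA

The modulus of smoothness of $X$ is
$$\rho(u):=\sup_{\|x\|=\|y\|=1}\Big(\tfrac12\big(\|x+uy\|+\|x-uy\|\big)-1\Big),$$
and $X$ is uniformly smooth if $\rho(u)/u\to0$ as $u\to0$. The function $\rho$ is even and convex, hence nondecreasing on $[0,\infty)$. Consequently, for $x\neq0$, $\|y\|\le2$, $u\ge0$ and $\lambda=u\|x\|$,
$$\|x+\lambda y\|+\|x-\lambda y\|\le2\|x\|\big(1+\rho(2u)\big).\tag{2.1}$$
Whenever we assume $\rho(u)\le\gamma u^q$ with $1<q\le2$, we write
$$p:=\frac q{q-1},\qquad r:=\frac1p=1-\frac1q,\qquad C_0:=4(2\gamma)^{1/q}.$$

In such a space the WCGA converges if $\sum t_m^p=\infty$ (Temlyakov [1]). The same condition suffices for the restricted algorithm.

**Theorem 2.1** (Temlyakov [4, Theorem 2.2]). *Suppose that $\rho(u)\le\gamma u^q$ with $1<q\le2$, that $N_m\to\infty$, and that $\sum_m t_m^p=\infty$. Then the RWCGA converges for every $f\in X$.*

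We state the lemma for the RAWCGA, so that it also serves in Section 3. When $E_{m-1}>0$, put
$$d_m:=1-E_m/E_{m-1}\ge0 .$$

**Lemma 2.1.** *Consider a step $m$ of the RAWCGA with $E_{m-1}>0$. Let $h\in A_1(\mathcal D(N_m))$ and $A>0$ satisfy $\|f-Ah\|\le\varepsilon\le E_m$, and put $s:=t_m(E_m-\varepsilon)/A$. Then*
$$su-2\rho(2u)\le\delta_{m-1}+\eta_{m-1}+d_m\qquad\text{for all }u\ge0.\tag{2.2}$$
*In particular, if $\rho(u)\le\gamma u^q$ with $1<q\le2$, then*
$$(s/C_0)^p\le\delta_{m-1}+\eta_{m-1}+d_m.\tag{2.3}$$

*Proof.* Put
$$x:=f_{m-1},\qquad y:=\varphi_m-t_mh,\qquad\lambda:=u\|x\|,\qquad\mu:=\lambda t_m/A .$$
Then $x\ne0$ and $\|y\|\le2$. Since $h$ is a convex combination of elements of $\mathcal D(N_m)$, the choice of $\varphi_m$ gives $F_{m-1}(y)\ge0$. Hence
$$\|x+\lambda y\|\ge F_{m-1}(x+\lambda y)\ge(1-\delta_{m-1})\|x\|.$$
On the other side,
$$x-\lambda y=(1+\mu)f-(G_{m-1}+\lambda\varphi_m)-\mu(f-Ah).$$
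Here $G_{m-1}+\lambda\varphi_m\in\Phi_m$, and $(1+\mu)f$ is at distance $(1+\mu)E_m$ from $\Phi_m$. Hence
$$\|x-\lambda y\|\ge(1+\mu)E_m-\mu\varepsilon=E_m+\lambda s.$$
Insert both bounds in (2.1) and divide by $\|x\|$:
$$su-2\rho(2u)\le\delta_{m-1}+1-\frac{E_m}{\|x\|}.$$
This gives (2.2), because
$$\frac{E_m}{\|x\|}\ge\frac{E_m}{(1+\eta_{m-1})E_{m-1}}\ge\frac{E_m}{E_{m-1}}-\eta_{m-1}.$$

For (2.3), take $u=\big(s/(2^{q+2}\gamma)\big)^{p-1}$. Then $2\rho(2u)\le2^{q+1}\gamma u^q=su/2$, and $su/2=(s/C_0)^p$. ∎

**What divergence would imply.** Let $N_m\to\infty$, and suppose that a run of the RAWCGA does not converge, so that $E:=\lim E_m>0$. Then
$$\sum_{m\ge1}d_m\le\sum_{m\ge1}\frac{E_{m-1}-E_m}{E}<\infty.\tag{2.4}$$
Since $\operatorname{span}\mathcal D$ is dense, there are $n$, $A>0$ and $h\in A_1(\mathcal D(n))$ with $\|f-Ah\|\le E/2$. For all large $m$ we have $N_m\ge n$, so the lemma applies with $\varepsilon=E/2$. Moreover $s\ge ct_m$, where $c:=E/(2A)>0$. Thus, for all large $m$,
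$$ct_mu-2\rho(2u)\le\delta_{m-1}+\eta_{m-1}+d_m\qquad(u\ge0).\tag{2.5}$$
If $\rho(u)\le\gamma u^q$, we also have, with $\kappa:=(c/C_0)^p>0$,
$$\kappa t_m^p\le\delta_{m-1}+\eta_{m-1}+d_m.\tag{2.6}$$

*Proof of Theorem 2.1.* For a divergent run, (2.6) reads $\kappa t_m^p\le d_m$. By (2.4) this contradicts $\sum t_m^p=\infty$. ∎

We turn to the rate of convergence. If $\rho(u)\le\gamma u^q$ and $t_m=t>0$, the WCGA has error $O(m^{-r})$ on the closed convex hull of $\mathcal D$ (see [1]). For a restricted search one also needs to know how well the initial parts of the dictionary approximate $f$. Following [4], for $b,K>0$ let
$$\mathcal A_1^b(K,\mathcal D):=\big\{f\in X:\ \operatorname{dist}\big(f,A_1(\mathcal D(n))\big)\le Kn^{-b}\ \text{ for all }n\ge1\big\}.$$
The next statement is [4, Theorem 2.4], with its constants made explicit as $C_1=1$ and $C_2=B$.

**Theorem 2.2.** *Suppose that $\rho(u)\le\gamma u^q$ with $1<q\le2$, and that $t_m=t\in(0,1]$ and $N_m\ge m^{r/b}$ for all $m$. Then for $f\in\mathcal A_1^b(K,\mathcal D)$ the RWCGA satisfies*
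$$\|f_m\|\le Bm^{-r}\quad(m\ge1),\qquad B:=2\max(K,\,C_0/t).$$

*Proof.* Here $\|f_m\|=E_m$. Suppose the claim fails, and let $m\ge1$ be the first index with $mE_m^p>B^p$. Then $(m-1)E_{m-1}^p<mE_m^p$, so
$$d_m\le1-(E_m/E_{m-1})^p<1/m.$$
Since $A_1(\mathcal D(N_m))$ is compact, it contains an element $h$ with
$$\|f-h\|\le KN_m^{-b}\le Km^{-r}\le E_m/2.$$
Apply (2.3) with $A=1$ and $\varepsilon=E_m/2$:
$$d_m\ge\Big(\frac{tE_m}{2C_0}\Big)^p\ge\Big(\frac{E_m}{B}\Big)^p>\frac1m.$$
This is a contradiction. ∎

### Example

Let $X=L_\nu(\mathbb T)$, $2\le\nu<\infty$, with normalized measure. Then $\rho(u)\le(\nu-1)u^2/2$ (see [10, Lemma B.1]). Let $\psi_1,\psi_2,\dots$ be the functions $1,\sin x,\cos x,\sin2x,\dots$. Suppose that
$$f=\sum_jc_j\psi_j,\qquad\sum_j|c_j|\le1,\qquad\Big\|\sum_{j>n}c_j\psi_j\Big\|_\nu\le Kn^{-b}\quad(n\ge1).$$
The partial sums show that $f\in\mathcal A_1^b(K,\mathcal D)$. So the RWCGA with $t_m=t\in(0,1]$ and $N_m\ge m^{1/(2b)}$ gives
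$$\|f_m\|_\nu\le2\max\big(K,\ 4\sqrt{\nu-1}/t\big)\,m^{-1/2}.$$

## 3. Convergence of the RAWCGA

For the AWCGA, the two theorems of this section were proved by Temlyakov in [2]. Their restricted forms are as follows.

**Theorem 3.1** (Temlyakov [4, Theorem 3.3]). *Suppose that $\rho(u)\le\gamma u^q$ with $1<q\le2$, that $N_m\to\infty$, and that*
$$\sum_{m=1}^\infty t_m^p=\infty,\qquad\delta_m=o(t_m^p),\qquad\eta_m=o(t_m^p).$$
*Then the RAWCGA converges for every $f\in X$.*

*Proof.* Suppose that a run diverges. By (2.6) and the assumptions on the errors, there is $m_1\ge2$ such that
$$\kappa t_m^p\le\frac\kappa2\,t_{m-1}^p+d_m\qquad(m\ge m_1).$$
Sum over $m_1\le m\le M$ and use $t_{m_1-1}\le1$:
$$\frac\kappa2\sum_{m=m_1}^Mt_m^p\le\frac\kappa2+\sum_{m\ge1}d_m.$$
The right side does not depend on $M$ and is finite by (2.4). This contradicts $\sum t_m^p=\infty$. ∎

**Theorem 3.2** (Temlyakov [4, Theorem 3.4]). *Suppose that $X$ is uniformly smooth, $t_m=t\in(0,1]$, $\delta_m\to0$, $\eta_m\to0$ and $N_m\to\infty$. Then the RAWCGA converges for every $f\in X$.*

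*Proof.* Suppose that a run diverges. By (2.4), $d_m\to0$. Letting $m\to\infty$ in (2.5) gives $ct\le2\rho(2u)/u$ for every $u>0$. This contradicts uniform smoothness. ∎

The same inequalities give the following further statements.

**Remark 3.1.** In Theorem 3.1, the conditions on $t_m,\delta_m,\eta_m$ may be replaced by this one: for some set $\Lambda\subset\mathbb N$,
$$\sum_{m\in\Lambda}t_m^p=\infty,\qquad\delta_{m-1}+\eta_{m-1}=o(t_m^p)\quad(m\to\infty,\ m\in\Lambda).$$
Indeed, for a divergent run (2.6) gives $\kappa t_m^p\le2d_m$ for all large $m\in\Lambda$, contrary to (2.4). This is the condition that Dereventsov [6, Theorem 1] proved necessary and sufficient for the AWCGA to converge for all spaces of power type $q$, all dictionaries and all elements.

**Remark 3.2.** Keep the assumptions of Theorem 2.2, but run the RAWCGA with $\delta_{m-1}+\eta_{m-1}\le L/m$ for all $m\ge1$. Then
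$$\|f_m\|\le2Bm^{-r},\qquad B:=2\max\big(K,\ (1+L)^rC_0/t\big).$$
At the first index with $mE_m^p>B^p$, the proof of Theorem 2.2 makes the left side of (2.3) greater than $(1+L)/m$ and the right side smaller than $(1+L)/m$. So no such index exists, and $\|f_m\|\le2E_m$ gives the claim.

**Remark 3.3.** The proofs of Lemma 2.1 and of Theorems 2.1, 3.1 and 3.2 remain valid when each $\mathcal D(n)$ is replaced by an entire symmetric dictionary, countable or not. They therefore also prove the corresponding convergence theorems for the WCGA and the AWCGA.

## References

[1] V. N. Temlyakov, Greedy algorithms in Banach spaces, *Adv. Comput. Math.* **14** (2001), 277–292.

[2] V. N. Temlyakov, Greedy-type approximation in Banach spaces and applications, *Constr. Approx.* **21** (2005), 257–292.

[3] V. N. Temlyakov, Greedy algorithms with restricted depth search, *Trudy Mat. Inst. Steklova* **248** (2005), 262–274.

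[4] V. N. Temlyakov, *On greedy algorithms with restricted depth search*, lecture slides, https://www.cscamm.umd.edu/programs/srs05/temlyakov_srs05.pdf.

[5] V. N. Temlyakov, Relaxation in greedy approximation, *Constr. Approx.* **28** (2008), 1–25.

[6] A. V. Dereventsov, On the Approximate Weak Chebyshev Greedy Algorithm in uniformly smooth Banach spaces, *J. Math. Anal. Appl.* **436** (2016); arXiv:1505.00232.

[7] A. V. Dereventsov, On the generalized approximate weak Chebyshev greedy algorithm, *Studia Math.* **237** (2017); arXiv:1603.09006.

[8] A. V. Dereventsov and V. N. Temlyakov, A unified way of analyzing some greedy algorithms, *J. Funct. Anal.* **277** (2019); arXiv:1801.06198.

[9] L. K. Jones, A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training, *Ann. Statist.* **20** (1992), 608–613.

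[10] M. J. Donahue, L. Gurvits, C. Darken and E. Sontag, Rates of convex approximation in non-Hilbert spaces, *Constr. Approx.* **13** (1997), 187–220.

[11] A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore, Approximation and learning by greedy algorithms, *Ann. Statist.* **36** (2008), 64–94.
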